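# Sharp correlation thresholds for log-ratio outlier detectors under a Gaussian copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outlier detector of Bardet and Dimby uses the ratios of the $J+1$ largest observations and is calibrated for independent data. We determine how far independence can be relaxed when the sample has an unknown, non-degenerate Gaussian copula with correlations at most $\rho$, and $J\to\infty$ with $J\log J=o(\log n)$. The detector keeps its level over this class if and only if $\rho^2\log J\to0$. We then fix $\rho<1$ and consider all tests built on the same ratios with asymptotic level $\alpha$ over the class. Multiply the $K$ largest values of an independent Pareto sample of extreme value index $a$ by a constant, with $K$ fixed and known. The smallest constant that can be detected with probability tending to one is $\alpha^{-a/K}$ for $\rho\le1/2$, and $\alpha^{-a/(K(1-\rho))}$ for $\rho>1/2$. It therefore jumps to its square at $\rho=1/2$. Both lower bounds come from one random-effects example.

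## 1 Introduction

Let $X_1,\dots,X_n$ be positive random variables with a common unknown survival function $G$, and let $X_{(1)}\le\dots\le X_{(n)}$ be their order statistics. Put
$$T_j=j\log\big(X_{(n-j+1)}/X_{(n-j)}\big).$$
For a level $\alpha\in(0,1)$, Bardet and Dimby (2015) report outliers when
$$\widehat D_J=\log2\;\frac{\max_{j\le J}T_j}{\operatorname{median}_{j\le J}T_j}\quad\text{exceeds}\quad t_J=-\log\big(1-(1-\alpha)^{1/J}\big).\tag{1.1}$$
The same threshold serves for light and heavy tails, provided the observations are independent. Data such as their used-car prices may, however, share unobserved effects, for instance a common seller. This article asks how much correlation the detector tolerates, and how much any replacement for it could tolerate.

Related tests based on trimmed Hill statistics were developed by Bhattacharya, Kallitsis and Stoev (2019), and extended to all max-domains of attraction by Bhattacharya and Beirlant (2019). They also assume independence. For stationary Gaussian sequences, Berman (1964) showed that the maximum behaves as under independence when the correlation at lag $k$ is $o(1/\log k)$. Other limits appear under slower, regular decay (Mittal and Ylvisaker, 1975; Li and Muirhead, 2026) and for arrays with correlations close to one (Hsing, Hüsler and Reiss, 1996). Our question involves a growing number of spacings and correlation matrices with no prescribed pattern. To our knowledge, no sharp condition was available in that setting.

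We obtain two answers, for Gaussian copulas whose correlation matrix is not too close to singular and for $J\log J=o(\log n)$.

* The test (1.1) keeps its level for all correlations up to $\rho_n$ exactly when $\rho_n^2\log J\to0$. With the value of $J$ recommended by Bardet and Dimby, this reads $\rho_n=o\big((\log\log n)^{-1/2}\big)$, which is much weaker than Berman's rate. When $\rho_n^2\log J\to\infty$, the probability of a false alarm can tend to one.
* Another test can be made valid for all correlations up to $1/2$ with no asymptotic loss of power against a fixed, known number of multiplicative outliers in an independent Pareto sample. Above $1/2$, no test built on $T_1,\dots,T_J$ can do so, and we compute the smallest detectable factor exactly.

Several ingredients come from earlier work. Poisson processes whose intensity is a mixture of exponentials appear in the study of competing particles by Ruzmaikina and Aizenman (2005). Varying the amplitude of a Gaussian component in order to locate the maximisers is a standard device for spin glasses. The grouped part of our example is a two-level generalized random energy model (Derrida, 1985; Bovier and Kurkova, 2004). The truncated second moment method goes back to Ingster (1997), and the special role of a variance ratio equal to $2$ is known for sparse Gaussian mixtures (Cai, Jeng and Jin, 2011; Arias-Castro and Huang, 2018).

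Section 2 gives the model, the approximation of the spacings and the example. Section 3 states the two theorems, and Section 4 contains the proofs.

## 2 Definitions and probabilistic results

Throughout, $J=J_n$ satisfies
$$J\to\infty,\qquad J\log J=o(\log n).\tag{2.1}$$
This is slightly stronger than the condition $J=o(\log n)$ of Bardet and Dimby. It includes their recommended choice $J=1+[4\log^{3/4}n]$.

Put $V(s)=\log G^{-1}(e^{-s})$, where $G^{-1}$ is the generalized inverse of $G$. Let $\mathcal A$ be the set of $G$ such that, for every fixed $x\ge0$,
$$V(s+x)-V(s)=b(s)\big(x+O(1/s)\big)\qquad(s\to\infty),\tag{2.2}$$
with $b(s)=a$ or $b(s)=a/s$ for some $a>0$.

**Example 2.1.** The classes $A_2$ and $A_1'$ of Bardet and Dimby satisfy (2.2) with $b(s)=a$ and $b(s)=a/s$ respectively. Thus $\mathcal A$ contains the Burr, Gamma and Weibull laws and the absolute values of Student and Gaussian variables. We write Pareto$(a)$ for $G(x)=x^{-1/a}$, $x\ge1$, for which $V(s)=as$.

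Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function, and let $\zeta=-\log\bar\Phi$. For a correlation matrix $R$, the sample is
$$Z\sim\mathcal N(0,R),\qquad U_i=\zeta(Z_i),\qquad X_i=G^{-1}(e^{-U_i}).\tag{2.3}$$
Each $X_i$ has survival function $G$, so this sample is uncontaminated. For $0\le\rho<1$, let $\mathcal R_n(\rho)$ be the set of $n\times n$ correlation matrices such that:

* **(R1)** each row has at most $\exp(\sqrt{\log n})$ entries larger than $\rho$;
* **(R2)** the smallest eigenvalue is at least $(\log n)^{-1/8}$.

Let $\mathcal N_n(G,\rho)$ consist of the laws (2.3) with $R\in\mathcal R_n(\rho)$ and their mixtures. Including mixtures does not change the worst-case size of a test.

**Example 2.2.** Take a stationary standard Gaussian sequence whose spectral density is bounded away from zero. For large $n$, its correlation matrix belongs to $\mathcal R_n(\rho_n)$, where $\rho_n$ is the supremum of $|\operatorname{cov}(Z_0,Z_k)|$ over $k\ge\frac13\exp(\sqrt{\log n})$.

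Write $U_{[1]}\ge U_{[2]}\ge\cdots$ for the ordered $U_i$, and put $T^0_j=j(U_{[j]}-U_{[j+1]})$. For Pareto$(a)$ marginals, $T_j=aT_j^0$. Under independence, the $T_j^0$ are independent standard exponential variables.

We now describe what replaces this exponential sample. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process. The variables $E_j=j\log(\Gamma_{j+1}/\Gamma_j)$ are independent and standard exponential. For a finite non-zero measure $\mu$ on $[\lambda_-,\lambda_+]\subset(0,\infty)$, define
$$\Lambda(y)=\int e^{-\lambda y}\mu(d\lambda),\qquad y_j=\Lambda^{-1}(\Gamma_j),\qquad T_j^\mu=j(y_j-y_{j+1}).$$
The $y_j$ form a Poisson process with intensity $-\Lambda'$. When $\mu$ is random, it is taken independent of $(\Gamma_j)$.

For $r>0$, let $h(r)$ and $v(r)$ be the mean and variance of the probability measure $\pi_r(d\lambda)=r^{-1}e^{-\lambda\Lambda^{-1}(r)}\mu(d\lambda)$. Since $d\Lambda^{-1}(r)/d\log r=-1/h(r)$, we have
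$$T_j^\mu=E_j/h(r_j)\quad\text{for some }r_j\in[\Gamma_j,\Gamma_{j+1}].\tag{2.4}$$
Differentiation also gives
$$\frac{d\log h}{d\log r}=\frac v{h^2},\qquad\frac{dv}{d\log r}=\frac1h\int(\lambda-h)^3\,d\pi_r\ \ge\ -\Big(1-\frac{\lambda_-}{\lambda_+}\Big)v.\tag{2.5}$$

The symbol $\approx$ means that the total variation distance between two laws tends to zero. We abbreviate "with probability tending to one" to w.h.p. The letter $C$ denotes positive constants that do not depend on $n$.

**Proposition 1.** *Let $\sup_n\rho_n<1$, $R_n\in\mathcal R_n(\rho_n)$ and $\sigma=(\log n)^{-1/16}$. There are random measures $\mu_n$ carried by*
$$\big[\,1-C\sigma,\ (1-\rho_n)^{-1}+C\sigma\,\big]$$
*such that $(T_j^0)_{j\le J}\approx(T_j^{\mu_n})_{j\le J}$. Moreover $U_{[J+1]}\ge C^{-1}\log n$ w.h.p.*

The next example puts two different exponents $\lambda$ in the same sample.

**Example 2.3 (grouped and isolated observations).** Fix $\theta\in(0,1)$. Let $\rho=\rho_n\ge1/\log\log n$ converge to a limit smaller than $1$. Let $A\in[0,\log n]$ and $B\in[1,\log n]$. Define $L$, $u>0$, $z$, $k$ and $p$ by
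$$L=\frac{1-\theta\rho}{1-\rho},\qquad n\,\bar\Phi(\theta\sqrt\rho\,u)\,\bar\Phi\big(L\sqrt{1-\rho}\,u\big)=B,$$
$$z=\theta\sqrt\rho\,u,\qquad k=\lceil1/\bar\Phi(z)\rceil,\qquad p=\frac A{n\bar\Phi(u)}.$$
Then $u^2\asymp\log n$. The identity $\theta^2\rho+L^2(1-\rho)=1+\rho(1-\theta)^2/(1-\rho)$ shows that $p$ tends to zero faster than any power of $1/\log n$.

Let $Y_1,\dots,Y_k,\xi_1,\dots,\xi_n$ be independent standard normal variables. Independently for each $i$:

* with probability $p$, the observation is isolated and $Z_i=\xi_i$;
* otherwise it joins a uniformly chosen group $g\le k$, and $Z_i=\sqrt\rho\,Y_g+\sqrt{1-\rho}\,\xi_i$.

Given these labels, $Z$ is Gaussian, its off-diagonal correlations are $0$ or $\rho$, and its smallest eigenvalue is at least $1-\rho$. The resulting law $Q_n^A$ of $(X_i)$ therefore belongs to $\mathcal N_n(G,\rho)$ for large $n$.

**Proposition 2.** *In Example 2.3, $(T^0_j)_{j\le J}\approx(T_j^{\mu_n})_{j\le J}$ with*
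$$\mu_n=A\,\delta_1+B\,S_n\,\delta_L .$$
*Here $S_n$ converges in distribution to a variable $S\in(0,\infty)$ with the law of $\sum_j\Gamma_j^{-L_\infty/\theta}$, where $L_\infty=\lim L$. Moreover $U_{[J+1]}\ge C^{-1}\log n$ w.h.p.*

When $B=1$ and $A$ is large, the isolated observations occupy the very top of the sample. For $\rho>1/2$, their presence can nevertheless be impossible to establish.

**Proposition 3.** *In Example 2.3, fix $\rho>1/2$, $A>0$ and $B=1$, and take $\theta$ so small that $L>1+\frac1{2(1-\rho)}$. Then $Q_n^A$ is contiguous to $Q_n^0$: for functions $0\le\psi_n\le1$ of the whole sample, $\int\psi_n\,dQ_n^0\to0$ implies $\int\psi_n\,dQ_n^A\to0$.*

## 3 Two sharp limits for outlier detection

We begin with the detector (1.1).

**Theorem 3.1.** *Assume (2.1), and let $G\in\mathcal A$ and $\rho_n\in[0,1)$. The suprema below are over $P\in\mathcal N_n(G,\rho_n)$.*

1. *If $\rho_n^2\log J\to0$, then $\sup_P|P(\widehat D_J>t_J)-\alpha|\to0$.*
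2. *If $\rho_n^2\log J\not\to0$, then $\limsup_n\sup_PP(\widehat D_J>t_J)>\alpha$.*
3. *If $\rho_n^2\log J\to\infty$, then $\sup_PP(\widehat D_J>t_J)\to1$.*

**Remark 1.** In Example 2.2, the size of the test tends to $\alpha$ as soon as $\operatorname{cov}(Z_0,Z_k)\sqrt{\log\log k}\to0$. Parts 2 and 3 use triangular arrays, and we do not claim that this rate is necessary for stationary sequences.

We next allow other tests. Fix $\rho\in[0,1)$ and an integer $K\ge1$. A sequence of tests $\varphi_n$ has *level $\alpha$ for $(G,\rho)$* if
$$\limsup_n\ \sup_{P\in\mathcal N_n(G,\rho)}E_P\varphi_n\le\alpha.$$
The *$(K,c)$-contamination* of a sample multiplies its $K$ largest values by $c\ge1$. This is the multiplicative contamination simulated by Bardet and Dimby. It adds $K\log c$ to $T_K$ and leaves the other $T_j$ unchanged.

To define a test that attains the lower bound, let $q$ be the largest integer with $4^{2q+1}\le J^{1/3}$. For large $n$, put
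$$\widehat b=4^{-q}\sum_{j=4^q+1}^{2\cdot4^q}T_j,\qquad\widehat F=\frac1q\sum_{l=q+1}^{2q}2^{-l}\sum_{j=4^l+1}^{2\cdot4^l}\log\frac{T_j}{T_{j+2\cdot4^l}},$$
with $\widehat F=\infty$ if one of the spacings involved vanishes. Set $\widehat\kappa=1$ if $\rho\le1/2$ and $\widehat F\le q^{-1/4}$, and $\widehat\kappa=1/(1-\rho)$ otherwise. The test rejects when
$$T_K>\widehat\kappa\,\widehat b\,\log(1/\alpha).\tag{3.1}$$

**Theorem 3.2.** *Assume (2.1), and put*
$$\kappa=1\quad\text{if }\rho\le\tfrac12,\qquad\kappa=\frac1{1-\rho}\quad\text{if }\rho>\tfrac12.$$

1. *(Lower bound.) Let $a>0$ and $1\le c<\alpha^{-a\kappa/K}$. There are a Pareto law $G$ and laws $P_n\in\mathcal N_n(G,\rho)$ with the following properties.*
   * *The law of $(T_j)_{j\le J}$ under $P_n$ is at total variation distance $o(1)$ from its law for an independent Pareto$(a)$ sample.*
   * *Every test of level $\alpha$ for $(G,\rho)$ has power with upper limit smaller than $1$ against the $(K,c)$-contamination of $P_n$. This holds even if the test knows $G$ and uses the whole sample.*

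   *In particular, no test based on $(T_j)_{j\le J}$ that has level $\alpha$ for $(G,\rho)$ for all Pareto laws $G$ detects the $(K,c)$-contamination of an independent Pareto$(a)$ sample with probability tending to one.*

2. *(Attainment.) The test (3.1) has level $\alpha$ for $(G,\rho)$ for every $G\in\mathcal A$. If $K\log c_n/b(\log n)\to\Delta\in[0,\infty)$, its power against the $(K,c_n)$-contamination of an independent sample from $G$ tends to $\min(1,\alpha^\kappa e^\Delta)$. For Pareto$(a)$ and constant $c$, this limit equals $1$ exactly when $c\ge\alpha^{-a\kappa/K}$.*

**Remark 2.** Take $\alpha=0.007$ and $K=5$, as in the simulations of Bardet and Dimby, and take $a=1$. The critical factor is about $2.70$ for every $\rho\le1/2$, and it exceeds $7.27$ for every $\rho>1/2$. Their factor $3$ lies between these values.

**Remark 3.** Both thresholds can be read from (2.5). The scale of $T_j$ drifts with $\log j$ at a rate given by a variance, which is at most of order $\rho^2$, and the maximum in (1.1) magnifies this drift by $\log J$. Moreover, a drift present at the top cannot decay faster than about $j^{-\rho}$, while the sampling error at rank $j$ is of order $j^{-1/2}$.

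**Remark 4.** The test (3.1) serves to prove sharpness and is not tuned for moderate samples. Condition (R2) is used in the positive parts of both theorems, and we do not know whether it can be removed.

## 4 Proofs

We use two classical facts on centred Gaussian vectors (Adler and Taylor, 2007, Chapter 2).

* *Sudakov–Fernique inequality.* If $E(Z_i-Z_j)^2\le E(Z_i'-Z_j')^2$ for all $i,j$, then $E\max Z_i\le E\max Z_i'$.
* *Concentration.* If all variances are at most $w$, each one-sided deviation of the maximum from its mean by $x$ has probability at most $e^{-x^2/(2w)}$.

The normal hazard rate $H=\phi/\bar\Phi=\zeta'$ satisfies $0<H'<1$, and $t\le H(t)\le t+1/t$ for $t>0$. Put $\omega=(\log\log n)^2$.

**Lemma 1.** *For each $n$, let $(W_i)$ be finitely many independent variables whose densities have sum $f$, and let $\Lambda$ be associated with a measure $\mu_n$. Suppose that:*

* *$f=-\Lambda'\cdot\big(1+O((\log n)^{-3/4})\big)$ uniformly on $[-\omega,\omega]$;*
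* *$\max_iP(W_i>-\omega)=o(1/J)$ and $\sum_iP(W_i>\omega)\to0$;*
* *$\Lambda(-\omega)\ge2J$ and $\Lambda(\omega)\to0$.*

*Then the $J+1$ largest $W_i$ lie in $[-\omega,\omega]$ w.h.p., and their ordered vector is $\approx(y_1,\dots,y_{J+1})$.*

*Proof.* Work on the interval $[\Lambda^{-1}(2J),\omega]$. Couple the Bernoulli count of each $W_i$ in this interval with a Poisson count of the same mean. This replaces the points by a Poisson process of intensity $f$, with error at most the sum of the squared probabilities, which is $o(1)$.

Poisson processes with intensities $f$ and $g=-\Lambda'$ have Hellinger affinity $\exp\{-\frac12\int(\sqrt f-\sqrt g)^2\}$. The integral is $O(J(\log n)^{-3/2})=o(1)$. Finally, w.h.p. neither family has a point above $\omega$, and $\Gamma_{J+1}<2J$. ∎

We apply this lemma conditionally, with its hypotheses holding in probability.

**Lemma 2.** *Let $G\in\mathcal A$. Suppose that $U_{[J+1]}\ge C^{-1}\log n$ w.h.p. and that $\max_{j\le J}T^0_j=O_P(\log J)$. Then, with $b_n=b(U_{[1]})$ and for any $N=N_n\le J$,*
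$$\max_{j\le N}|T_j/b_n-T_j^0|=O_P\big((N+\log^3J)/\log n\big).$$

*Proof.* We first show that (2.2) is uniform in $x\in[0,1]$, by the usual argument of regular variation (Bingham, Goldie and Teugels, 1987). According to the form of $b$, take $V_0(s)=V(s)-as$ and $\iota=1$, or $V_0(s)=V(s)-a\log s$ and $\iota=2$. Then $V_0(s+x)-V_0(s)=O(s^{-\iota})$ for each $x\ge0$.

Suppose that $2M_k=s_k^\iota|V_0(s_k+x_k)-V_0(s_k)|\to\infty$, with $s_k\to\infty$ and $x_k\in[0,1]$. For $s_k'=s_k$ and for $s_k'=s_k+x_k$, consider the set
$$\{x\in[0,2]:\ s_k^\iota|V_0(s_k'+x)-V_0(s_k')|\ge M_k\}.$$
Both sets have measure tending to zero, by dominated convergence. Hence some $x\in[1,2]$ avoids the first while $x-x_k$ avoids the second. This contradicts the triangle inequality.

Summing over unit steps now gives, for large $s$ and all $x\ge0$,
$$V(s+x)-V(s)=b(s)\big(x+O((1+x)^2/s)\big).$$
Apply this with $s=U_{[j+1]}$ and $x=T^0_j/j$. Since $U_{[1]}-U_{[J+1]}=O_P(\log^2J)$, we have $b(U_{[j+1]})/b_n=1+O_P(\log^2J/\log n)$ uniformly in $j\le J$. The bound follows. ∎

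By (2.4), Lemma 2 applies in the settings of Propositions 1 and 2.

### Proof of Proposition 1

Write $\rho=\rho_n$, $\ell=(\log n)^{1/4}=\sigma^{-4}$ and $m=E\max_iZ_i$. By (R2) we may write $Z=Y+\sigma\xi$, where $Y$ is centred Gaussian and $\xi$ is an independent standard Gaussian vector.

By (R1), greedy colouring divides the indices into at most $e^{\ell^2}$ classes, inside which all off-diagonal correlations are at most $\rho$. One class has at least $ne^{-\ell^2}$ elements. Comparing it with independent variables of variance $1-\rho$, and using $m\le\sqrt{2\log n}$, gives $m\asymp\sqrt{\log n}=\sigma^{-8}$. By concentration, $|\max_iZ_i-m|\le\ell$ w.h.p.

*Step 1: perturbed maxima.* The vectors $Z^\pm=Z\pm\sigma^2\xi$ have covariances $R_n\pm\nu_\pm I_n$, where $\nu_\pm=2\sigma^3\pm\sigma^4$. We claim that w.h.p.
$$\max_iZ_i^+\le m\sqrt{1+\frac{\nu_+}{1-\rho}}+3\ell,\qquad\max_iZ_i^-\le\sqrt{1-\nu_-}\,(m+\ell).\tag{4.1}$$

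Inside a class, the variances of the increments of $Z^+$ are at most $1+\nu_+/(1-\rho)$ times those of $Z$. The Sudakov–Fernique inequality, concentration and a union bound over the classes give the first inequality, with failure probability at most $e^{\ell^2-9\ell^2/4}$.

For the second, note that $Z^-/\sqrt{1-\nu_-}$ has the law of $Z^-+\xi'$, where $\xi'$ is an independent copy of $\sqrt{\nu_-/(1-\nu_-)}\,Z^-$. Also, $Z$ has the law of $Z^-+\xi''$, where $\xi''\sim\mathcal N(0,\nu_-I_n)$ is independent of $Z^-$. The vectors $\xi'$ and $\xi''$ have the same marginals. Given $Z^-$, the two sums therefore have the same expected number $x$ of coordinates above $m+\ell$. The first has such a coordinate with probability at most $\min(1,x)$, and the second with probability at least $1-e^{-x}$. Since $\min(1,x)\le2(1-e^{-x})$, the claim follows.

*Step 2: the indices that can reach the top.* By (4.1), w.h.p. every $i$ with $Z_i\ge m-2\ell$ satisfies
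$$\frac{m\nu_-}2-3\ell\le\sigma^2\xi_i\le\frac{m\nu_+}{2(1-\rho)}+5\ell,$$
and also $\sigma\xi_i=m-Y_i+O(\ell)$. Divide the display by $\sigma^3m$, and use $\ell/(\sigma^3m)=O(\sigma)$. It follows that w.h.p. all such indices belong to
$$I=\Big\{i:\ 1-C\sigma\le\frac{m-Y_i}{\sigma^2m}\le\frac1{1-\rho}+C\sigma\Big\}.$$
This set depends only on $Y$.

*Step 3: conditioning on $Y$.* Outside a set of $Y$ of vanishing probability, the event $|\max_{i\in I}Z_i-m|\le\ell$ has conditional probability at least $2/3$. By conditional independence, $\sum_{i\in I}P(Z_i>t\mid Y)$ is then at least $2/3$ at $t=m-\ell$ and at most $\log(3/2)$ at $t=m+\ell$. It thus equals $1/2$ at some $t_0$ between these points.

Put $W_i=U_i-\zeta(t_0)$ and $t(y)=\zeta^{-1}(\zeta(t_0)+y)$. For $|y|\le\omega$ we have $t(y)=t_0+O(\omega/m)$. The conditional hazard rate of $W_i$ is
$$\lambda_i(y)=\frac{H\big((t(y)-Y_i)/\sigma\big)}{\sigma H(t(y))}.$$
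For $i\in I$ and $|y|\le\omega$, the argument in the numerator is of order $\sigma m$. The bounds on $H$ and $H'$ give, uniformly,
$$\lambda_i(0)=\frac{m-Y_i}{\sigma^2m}+O(\sigma^2),\qquad(\log\lambda_i)'(y)=O(\sigma^{-2}m^{-2})=O\big((\log n)^{-7/8}\big).$$
With $w_i=P(W_i>0\mid Y)$, the conditional density of $W_i$ on $[-\omega,\omega]$ is therefore
$$w_i\,\lambda_i(0)\,e^{-\lambda_i(0)y}\big(1+O(\omega^2(\log n)^{-7/8})\big).$$

Set $\mu_n=\sum_{i\in I}w_i\delta_{\lambda_i(0)}$, a measure of mass $1/2$. On the exceptional set of $Y$, take $\mu_n=\delta_1$. Outside that set, $P(W_i>-\omega\mid Y)\le e^{-\sigma^2m^2/C}$ for $i\in I$, and $\Lambda(-\omega)\ge\frac12e^{\omega/2}$. Both $\Lambda(\omega)$ and $\sum_{i\in I}P(W_i>\omega\mid Y)$ are at most $e^{-\omega/2}$.

Lemma 1 thus applies to $(W_i)_{i\in I}$. Its $J+1$ largest members correspond w.h.p. to values $Z_i\ge m-2\ell$. By Step 2, they are the $J+1$ largest of the whole sample. Both assertions follow. ∎

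### Proof of Proposition 2

Put $\eta_g=\sqrt\rho\,u\,(Y_g-z)$ and $S_n=\sum_{g\le k}e^{L\eta_g}$. Note that $z\to\infty$. The independent points $\theta\eta_g=z(Y_g-z)$ have total density $(1+o(1))e^{-x-x^2/(2z^2)}$, uniformly in $x$. They therefore converge, on each half-line $[x_0,\infty)$, to a Poisson process of intensity $e^{-x}$. Moreover,
$$E\sum_{g:\,\theta\eta_g\le x_0}(1+\eta_g^2)e^{L\eta_g}\le C\int_{-\infty}^{x_0}(1+x^2)e^{(L/\theta-1)x}\,dx.$$
Since $L/\theta\ge1/\theta>1$, this is bounded for each $x_0$ and tends to zero as $x_0\to-\infty$, uniformly in $n$. Hence $S_n$ has the stated limit, and
$$\max_g\eta_g=O_P(1),\qquad\sum_g\eta_g^2e^{L\eta_g}=O_P(1).\tag{4.2}$$

Given $Y$, the $Z_i$ are independent with density $(1-p)f_Y+p\phi$, where $f_Y$ is the average of the $\mathcal N(\sqrt\rho\,Y_g,1-\rho)$ densities. We have $\sqrt\rho\,Y_g=\theta\rho u+\eta_g/u$ and $k\bar\Phi(z)=1+O(u^{-2})$. Expanding the squares gives, uniformly in $y\in\mathbb R$,
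$$\frac nu f_Y\Big(u+\frac yu\Big)=\big(1+O(u^{-2})\big)\,BL\,e^{-Ly}\sum_ge^{L\eta_g}\exp\Big(-\frac{(y-\eta_g)^2}{2(1-\rho)u^2}\Big),\tag{4.3}$$
$$\frac{np}u\,\phi\Big(u+\frac yu\Big)=\big(1+O(u^{-2})\big)\,A\,e^{-y-y^2/(2u^2)}.\tag{4.4}$$

For $|y|\le2\omega$, the sum in (4.3) equals $S_n(1+O_P(\omega^2/u^2))$, by (4.2). On the same range, $\zeta(u+y/u)-\zeta(u)=y+O(\omega^2/u^2)$, with derivative $1+O(\omega/u^2)$. The conditional densities of $W_i=U_i-\zeta(u)$ thus have sum
$$\big(Ae^{-y}+BS_nLe^{-Ly}\big)\big(1+O_P(\omega^2/u^2)\big),\qquad|y|\le\omega.\tag{4.5}$$

Integrating (4.3) and (4.4) gives $nP(W_1>\omega\mid Y)=O_P(e^{-\omega}\log n)$ and $P(W_1>-\omega\mid Y)=O_P(e^{C\omega}/n)$. The conditions on $\Lambda(\pm\omega)$ hold because $\log S_n=O_P(1)$. Lemma 1 completes the proof. ∎

### Proof of Proposition 3

The numbers $u$ and $k$ do not depend on $A$. Fix $y_*>0$, and let $\tilde\phi$ be the normal density conditioned on $|t|\le u+y_*/u$. Drawing the isolated observations from $\tilde\phi$ changes $Q_n^A$ in total variation by at most
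$$2np\,\bar\Phi(u+y_*/u)\le2Ae^{-y_*}.$$
Given $Y$, the likelihood ratio of the modified $Z$-sample with respect to $f_Y^{\otimes n}$ has second moment
$$\Big(1+p^2\Big(\int\frac{\tilde\phi^2}{f_Y}-1\Big)\Big)^n\le\exp\Big(np^2\int\frac{\tilde\phi^2}{f_Y}\Big).$$

To bound the integral over $t\ge0$, put $t=u+y/u$ and keep only the largest $\eta_g$ in (4.3). By (4.2) and (4.4),
$$np^2\int_0^\infty\frac{\tilde\phi^2}{f_Y}\le O_P(1)\int_{-u^2}^{y_*}\exp\Big\{(L-2)y+\Big(\frac1{2(1-\rho)}-1\Big)\frac{y^2}{u^2}\Big\}\,dy.$$
On $[-u^2,0]$ we have $y^2/u^2\le-y$, so the exponent is at most $\big(L-1-\frac1{2(1-\rho)}\big)y$. This coefficient is positive, and the right side is $O_P(1)$. The same bound holds for $t\le0$, because $-Y$ has the law of $Y$.

Suppose now that $\int\psi_n\,dQ_n^0\to0$. By the Cauchy–Schwarz inequality given $Y$, the conditional mean of $\psi_n$ under the modified law tends to zero in probability. Therefore $\limsup\int\psi_n\,dQ_n^A\le2Ae^{-y_*}$. Let $y_*\to\infty$. ∎

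### Proof of Theorem 3.1

In the settings of Propositions 1 and 2, Lemma 2 and (2.1) give $T_j/b_n=T_j^0+o_P(1/\log J)$ uniformly in $j\le J$. This error changes $\widehat D_J$ by $o_P(1)$. We may therefore compute with $T_j^{\mu_n}$.

Put $\beta=-\log(1-\alpha)$, so that $t_J=\log J-\log\beta+o(1)$. Define
$$\chi(x)=\log J\cdot\log\frac{h(J)}{h(Je^{-x})},\qquad x_j=\log(J/r_j).$$
By (2.4) and (2.5),
$$h(J)\,T_j^{\mu_n}=E_j\,e^{\chi(x_j)/\log J},\qquad\chi'(x)=\log J\cdot\frac{v}{h^2}(Je^{-x}).\tag{4.6}$$
Since $\Gamma_j/j\to1$ almost surely, for every $\epsilon>0$ we have w.h.p.
$$|x_j-\log(J/j)|\le\epsilon\big(1+\log(J/j)\big)\quad\text{for all }j\le J.\tag{4.7}$$

*Deterministic scales.* Let $\psi$ be continuous on $[0,\infty)$ with $|\psi(x)|\le C(1+x)$. Put $\psi_j=\psi(\log(J/j))$, $\tilde T_j=E_je^{\psi_j/\log J}$ and $\bar\psi=\int_0^\infty\psi(x)e^{-x}dx$.

For fixed $w$, consider the proportion of the $\tilde T_j$, $j\le J$, that exceed $e^{w/\log J}\log2$. Its variance is at most $1/J$. By Taylor's formula, its mean is
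$$\frac12-\frac{\log2}{2\log J}\big(w-\bar\psi+o(1)\big).$$
Consequently
$$\operatorname{median}_{j\le J}\tilde T_j=\log2\,\Big(1+\frac{\bar\psi+o_P(1)}{\log J}\Big).\tag{4.8}$$

Next, $P(\tilde T_j>\log J+y)=J^{-1}e^{-y+\psi_j+o(1)}$ uniformly when $\log(J/j)$ is bounded. Hence, for fixed $y$ and $M$,
$$P\Big(\max_{Je^{-M}\le j\le J}\tilde T_j\le\log J+y\Big)\to\exp\Big(-e^{-y}\int_0^Me^{\psi(x)-x}dx\Big).\tag{4.9}$$
If $\psi(x)\le C+x/2$, the inequality $e^{-w}\ge1-w$ bounds each exceedance probability by $CJ^{-1}(J/j)^{2/3}$. In that case (4.9) also holds with $M=\infty$.

*Part 1.* Take any sequence $R_n\in\mathcal R_n(\rho_n)$. Proposition 1 gives $v\le C(\rho_n+\sigma)^2$, so $\sup|\chi'|\to0$. By (4.7), the variables in (4.6) lie w.h.p. between the $\tilde T_j$ associated with $\psi(x)=\pm\epsilon(1+x)$. Apply (4.8) and (4.9), and let $\epsilon\to0$. This gives $P(\widehat D_J\le t_J)\to e^{-\beta}=1-\alpha$. The sequence $R_n$ was arbitrary, so the convergence is uniform.

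*Parts 2 and 3.* Fix $d>0$, and use Example 2.3 with
$$\theta=\tfrac12,\qquad A=B=J,\qquad\rho=\sqrt{d/\log J}.$$
Then $(L-1)^2\log J\to d/4$ and $\Lambda(y)=J(e^{-y}+S_ne^{-Ly})$. The law of $S$ does not depend on $d$. By Skorokhod's representation we may assume that $S_n\to S$ almost surely, and we condition on these variables.

For bounded $x$, the point $\Lambda^{-1}(Je^{-x})$ stays bounded, and the mass of $\pi_{Je^{-x}}$ at $L$ tends to $S/(1+S)$. Hence $0\le\chi'\le d$ everywhere for large $n$, and locally uniformly
$$\chi'\to\gamma=\frac{d\,S}{4(1+S)^2}>0.$$
By (4.7), the variables in (4.6) lie w.h.p. between the $\tilde T_j$ associated with
$$\psi_\pm(x)=\gamma x\pm\epsilon(1+x)\pm d\,(x-1/\epsilon)_+.$$

As $\epsilon\to0$, both $\bar\psi_\pm$ tend to $\gamma$. By (4.8), the event $\widehat D_J\le t_J$ is therefore the event $h(J)\max_jT_j^{\mu_n}\le t_J+\gamma+o_P(1)$. Apply (4.9) to $\psi_-$, let $\epsilon\to0$, and then let $M\to\infty$. Removing the conditioning by Fatou's lemma, we obtain
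$$\liminf_nP(\widehat D_J>t_J)\ge1-E\,(1-\alpha)^{\Psi(\gamma)},\qquad\Psi(\gamma)=e^{-\gamma}\int_0^\infty e^{(\gamma-1)x}dx.$$
Here $\Psi(\gamma)=e^{-\gamma}/(1-\gamma)>1$ for $0<\gamma<1$, and $\Psi(\gamma)=\infty$ for $\gamma\ge1$. The lower bound thus exceeds $\alpha$, and it tends to $1$ as $d\to\infty$.

The classes $\mathcal N_n(G,\rho)$ increase with $\rho$. In Part 2, the example belongs to $\mathcal N_n(G,\rho_n)$ along a subsequence, for some $d>0$. In Part 3, it does so for every $d$ and all large $n$. ∎

### Proof of Theorem 3.2

*Lower bound.* Take independent variables $W_i$ with density $f$, and add $x_0\ge0$ to the $K$ largest. Up to null sets, this map is a piecewise translation that is one-to-one onto $\{W_{[K]}-W_{[K+1]}>x_0\}$. When $f$ is positive on $\mathbb R$, or exponential, the likelihood ratio of the new sample with respect to the old one is therefore
$$\mathbf 1\{W_{[K]}-W_{[K+1]}>x_0\}\prod_{j\le K}\frac{f(W_{[j]}-x_0)}{f(W_{[j]})}.\tag{4.10}$$

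If $\rho\le1/2$, let $P_n$ be the law of an independent Pareto$(a)$ sample. With $W_i=U_i$ and $x_0=(\log c)/a$, the ratio (4.10) is at most $c^{K/a}$. The upper limit of the power is then at most $\alpha c^{K/a}<1$.

If $\rho>1/2$, use Example 2.3 with $B=1$. Since $L\to1/(1-\rho)$ as $\theta\to0$, we can choose $\theta$ so that Proposition 3 applies and
$$c<\alpha^{-aL/K}.\tag{4.11}$$
Let $G$ be Pareto$(aL)$ and let $P_n=Q_n^0$. Proposition 2 with $A=0$ gives $(T_j)_{j\le J}\approx(aE_j)_{j\le J}$, which is the first property.

Suppose that a test $\varphi_n$ of level $\alpha$ has power tending to one along a subsequence, and work along that subsequence. Apply (4.10) given $Y$, with $W_i=U_i-\zeta(u)$ and $x_0=(\log c)/(aL)$. Under $Q_n^0$, the $K$ largest $W_i$ are $O_P(1)$. By (4.5), the product in (4.10) is then $c^{K/a}+o_P(1)$. Since the probability of missing the contamination tends to zero, it follows that
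$$\int(1-\varphi_n)\,\mathbf 1\{T_K>K\log c\}\,dQ_n^0\to0.$$
By Proposition 3, the same holds under $Q_n^A$ for every fixed $A$. But $Q_n^A$ belongs to the null class, so
$$\alpha\ge\limsup_nQ_n^A(T_K>K\log c).$$

By Proposition 2 and (2.4), under $Q_n^A$ we have $T_K\approx aLE_K/h(r_K)$, with $\mu_n=A\delta_1+S_n\delta_L$. Since $\Lambda^{-1}(r_K)\ge\log(A/\Gamma_{K+1})$, the mass of $\pi_{r_K}$ at $L$ is at most $S_n\Gamma_{K+1}^{L-1}A^{-L}$. Thus $h(r_K)\to1$ in probability when $n\to\infty$ and then $A\to\infty$. We conclude that $\alpha\ge c^{-K/(aL)}$, which contradicts (4.11).

The last assertion of Part 1 follows because contamination acts on $(T_j)_{j\le J}$ by the same translation under both laws.

*Level of the test (3.1).* Take any sequence $R_n\in\mathcal R_n(\rho)$, and put $N=4^{2q+1}\le J^{1/3}$. The test is scale invariant and uses only $T_1,\dots,T_N$. By Lemma 2, replacing $T_j/b_n$ by $T^0_j$ causes errors $O_P(J^{1/3}/\log n)$. Also $1/\min_{j\le N}T_j^0=O_P(J^{1/3})$, by Proposition 1 and (2.4). The effect on $\widehat F$ is therefore
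$$O_P\big(4^qJ^{2/3}/\log n\big)=O_P(J^{-1/6})=o_P(q^{-1/2}).$$
By Proposition 1, we may again compute with $T_j^{\mu_n}$.

The function $h$ is non-decreasing, and $\Gamma_{2\cdot4^q+1}\le4^{q+1}$ w.h.p. By (2.4) and the law of large numbers,
$$\frac{T_K}{\widehat b}\le E_K\,\frac{h(4^{q+1})}{h(\Gamma_K)}+o_P(1).\tag{4.12}$$
It suffices to show that the ratio of values of $h$ is at most $\widehat\kappa+o_P(1)$. Indeed, the rejection probability then has upper limit at most $P(E_K\ge\log(1/\alpha))=\alpha$.

By Proposition 1, this ratio is always at most $(1-\rho)^{-1}+o(1)$. It remains to consider $\rho\le1/2$ and the event $\widehat F\le q^{-1/4}$. In this case $1-\lambda_-/\lambda_+\le\frac12+C\sigma$, and (2.5) gives
$$v(r)\ge v(r_0)\,(r_0/r)^{1/2+C\sigma}\qquad(r\ge r_0).$$
Put $v^*=\sup\{\sqrt r\,v(r):\ 1/N\le r\le4^{q+1}\}$. Since $\sigma\log N\to0$, for large $n$ we have
$$v(r)\ge\tfrac12\,v^*r^{-1/2}\qquad(4^{q+1}\le r\le N).\tag{4.13}$$

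Each logarithm in $\widehat F$, with $j'=j+2\cdot4^l$, splits as
$$\log(E_j/E_{j'})+\log\big(h(r_{j'})/h(r_j)\big).$$
No index is used twice. The first terms therefore contribute a centred variable of variance $\pi^2/(3q)$.

For the second terms, w.h.p. $r_j\le\frac94\,4^l$ and $r_{j'}\ge\frac{11}4\,4^l$ for all the pairs involved. By (2.5) and (4.13), each second term is then at least $C^{-1}2^{-l}v^*$. There are $4^l$ such terms at scale $l$, each with weight $2^{-l}/q$. Hence
$$\widehat F\ge C^{-1}v^*-O_P(q^{-1/2}).$$
It follows that $v^*\mathbf 1\{\widehat F\le q^{-1/4}\}\to0$ in probability. Finally, w.h.p. $1/N\le\Gamma_K\le4^{q+1}$, and then
$$\log\frac{h(4^{q+1})}{h(\Gamma_K)}=\int_{\Gamma_K}^{4^{q+1}}\frac{v(r)}{h(r)^2}\,\frac{dr}r\le C\,v^*\,\Gamma_K^{-1/2}.$$
This gives the required bound in (4.12).

*Power.* For an independent sample, the $T^0_j$ are independent standard exponential variables, and $b_n/b(\log n)\to1$ in probability. The estimates above give $\widehat F=O_P(q^{-1/2})$ and $\widehat b/b(\log n)\to1$ in probability. Neither statistic involves $T_K$ for large $n$, so contamination leaves them unchanged, and $\widehat\kappa=\kappa$ w.h.p. The power therefore tends to
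$$P\big(E_K+\Delta>\kappa\log(1/\alpha)\big)=\min(1,\alpha^\kappa e^\Delta).\qquad∎$$
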